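# The Efficient Frontiers of Robust Portfolio Problems with Interval Covariance Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which curves are efficient frontiers of the robust Markowitz model whose covariance matrix is positive semidefinite and lies between entrywise bounds. The uncertainty set is assumed to have nonempty interior. The set of expected returns is prescribed, and the number of assets is unrestricted. Without short sales, a positive function of the target return is the minimal worst-case standard deviation of such a model if and only if it is semialgebraic, convex, and Lipschitz, and has a locally Lipschitz derivative away from the expected returns of the assets. A parallel characterization holds with unlimited short sales. Necessity rests on the fact that all worst-case covariance matrices of a portfolio assign the same risk contribution to each asset. Sufficiency rests on an encoding of matrix inequalities by interval data with a finite symmetry group.

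**Key Words.** Robust optimization, portfolio optimization, efficient frontier, interval uncertainty, semidefinite programming, semialgebraic functions.

## 1. Introduction

We study the shape of the efficient frontier in the robust portfolio model of Halldórsson and Tütüncü (Ref. 1). In this model, the covariance matrix of $n$ assets is known only to belong to

$$\mathcal Y=\{Q\in\mathcal S^n:\ Q^L\le Q\le Q^U,\ Q\succeq0\},$$

where $\le$ is entrywise and $\succeq$ is the semidefinite order. As in Ref. 1, the set $\mathcal Y$ is assumed to have nonempty interior. The worst-case variance of a portfolio $x$ is

$$f(x)=\max_{Q\in\mathcal Y}x^TQx .$$

Given expected returns $\mu\in\mathbb R^n$, the robust frontier is the function

$$\sigma(r)=\min\{\sqrt{f(x)}:\ x\ge0,\ e^Tx=1,\ \mu^Tx=r\},\tag{1}$$

where $e$ is the vector of ones. Its nondecreasing branch contains the efficient portfolios. If the expected returns are also given by intervals, one takes their lower bounds for $\mu$.

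When $Q$ is known, the shape of the frontier is classical. It consists of finitely many arcs on which $\sigma^2$ is quadratic (Ref. 2), and it is a single hyperbola if short sales are unlimited (Ref. 3). Dybvig (Ref. 4) showed that a kink can occur only where all the assets held have the same expected return.

Much less is known in the robust case. Lobo and Boyd (Ref. 5) treat $f$ by semidefinite programming, and Ref. 1 gives a polynomial saddle-point algorithm. Tütüncü and Koenig (Ref. 6) use that algorithm to compute frontiers. They observe that the problem without short sales is an ordinary quadratic program when $Q^U\succeq0$, so no new curves appear in that case. Kim and Boyd (Ref. 7) analyze robust frontiers for general separable uncertainty sets. We have found no work that asks which curves the interval model can produce.

We answer this question completely. Let $\mathcal R$ be a finite set of at least two real numbers, and let $\mathcal I$ be its convex hull. We prove that a function $\sigma:\mathcal I\to(0,\infty)$ is the frontier of some model with $\{\mu_1,\dots,\mu_n\}=\mathcal R$ if and only if

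- **(a)** $\sigma$ is semialgebraic;
- **(b)** $\sigma$ is convex and Lipschitz;
- **(c)** $\sigma$ has a locally Lipschitz derivative on $\mathcal I\setminus\mathcal R$.

Thus, the piecewise quadratic structure disappears altogether, even with only two distinct expected returns. On the other hand, kinks remain confined to the expected returns of the assets, as in Dybvig's theorem. This is unexpected because $f$ is a maximum of quadratics. Already for an uncertainty set with two scenarios, kinks can occur anywhere.

The closest result on the constructive side is Scheiderer's theorem that every convex semialgebraic subset of the plane has a semidefinite representation (Ref. 8), and even a second-order cone representation (Ref. 9). Those representations may use arbitrary real coefficient matrices. In an interval model, the variables are individual matrix entries and only their bounds can be chosen. Condition (c) shows that this restriction matters, and we construct the representations that we need directly.

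Several familiar ideas enter the proofs. Diagonal scaling of a semidefinite program is a standard tool for theta bodies (Ref. 10). Local convexification and moment relaxations are used by Helton and Nie (Ref. 11). Symmetry reduction (Ref. 12) normally makes a semidefinite program smaller; we run it in reverse.

Section 2 proves the invariance of risk contributions and deduces (a)–(c). Section 3 develops the construction. Section 4 proves the characterization and its counterpart with short sales, and Section 5 contains closing comments.

## 2. Problem Formulation

A *model* is a triple $(\mu,Q^L,Q^U)$, and its *return levels* are the elements of $\mathcal R=\{\mu_1,\dots,\mu_n\}$. The model is *regular* if $\mathcal Y$ has nonempty interior, and *weakly regular* if $\mathcal Y$ contains a positive-definite matrix. A weakly regular model with $Q^L<Q^U$ is regular. In either case, $\sqrt f$ is a norm.

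When short sales are unlimited, it is convenient to let the budget vary and to define

$$\nu(t,r)=\min\{\sqrt{f(x)}:\ e^Tx=t,\ \mu^Tx=r\}.\tag{2}$$

The frontier is then $\nu(1,\cdot)$. We call the lines spanned by the vectors $(1,r)$, $r\in\mathcal R$, the *asset lines*. The symbols $\bullet$ and $\circ$ denote the trace inner product and the entrywise product.

**2.1. Optimality Conditions.** The support function of the box $Q^L\le Q\le Q^U$ is

$$\beta(W)=\sum_{i,j}\max\{Q^L_{ij}W_{ij},\,Q^U_{ij}W_{ij}\}.$$

In a weakly regular model, this polyhedron meets the interior of the semidefinite cone. Theorem 20.1 of Ref. 13 then gives

$$f(x)=\min\{\beta(W):\ W\succeq xx^T\},\tag{3}$$

and the minimum is attained.

For a regular model, fix an interior point $Q^0$ of $\mathcal Y$ and put

$$\kappa=\max_{i,j}\frac{\max\{|Q^L_{ij}|,|Q^U_{ij}|\}}{\min\{Q^0_{ij}-Q^L_{ij},\,Q^U_{ij}-Q^0_{ij}\}}.$$

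**Theorem 2.1.** In a regular model, let $x\in\mathbb R^n$. The vector of risk contributions $\pi(x)=x\circ Qx$ is the same for all $Q\in\mathcal Y$ with $x^TQx=f(x)$. Moreover, for every $u\ge-e$,

$$0\le f(x+x\circ u)-f(x)-2\pi(x)^Tu\le\kappa f(x)\|u\|_\infty^2.\tag{4}$$

In particular, $f$ is differentiable off the coordinate hyperplanes.

**Proof.** Fix a minimizer $W$ in (3), and let $H_{ij}$ be the $(i,j)$ term of $\beta(W)$. For any worst-case $Q$,

$$f(x)=xx^T\bullet Q\le W\bullet Q\le\beta(W)=f(x).$$

Hence $(W-xx^T)Q=0$ and $W\circ Q=H$. The diagonal of the first equation gives

$$x_i(Qx)_i=\sum_jW_{ij}Q_{ij}=\sum_jH_{ij}.$$

So $\pi(x)=He$, which does not depend on $Q$.

The left inequality in (4) follows by using the same $Q$ at $x+x\circ u$. For the right one, let $D=\operatorname{diag}(e+u)$. Then $DWD\succeq(Dx)(Dx)^T$. Since $D$ is nonnegative,

$$f(Dx)\le\beta(DWD)=(e+u)^TH(e+u)=f(x)+2\pi(x)^Tu+u^THu.$$

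Finally, $W\bullet Q^0\ge0$, and so

$$\sum_{i,j}|H_{ij}|\le\kappa\,[\beta(W)-W\bullet Q^0]\le\kappa f(x).\qquad\square$$

Some regularity assumption is needed. If $n=3$, the diagonal is fixed at $1$, $Q_{12}=-1$, and $Q_{13},Q_{23}\in[-1,1]$, then $f(x)=(|x_1-x_2|+|x_3|)^2$. This function has kinks inside the positive orthant.

**2.2. Necessary Conditions.**

**Lemma 2.1.** Consider a regular model with at least two return levels. Then $\sigma$ is positive and satisfies (a)–(c). The function $\nu$ is a semialgebraic norm on $\mathbb R^2$ whose gradient exists and is locally Lipschitz off the asset lines.

**Proof.** Both functions are semialgebraic by the Tarski–Seidenberg theorem. Since $\sqrt f$ is a norm, $\sigma$ is positive and convex, and $\nu$ is a norm.

Let $r_1<r_2$ be the two lowest return levels. A portfolio feasible in (1) puts weight at most $(r-r_1)/(r_2-r_1)$ on the assets with returns above $r_1$. Moving this weight to an asset with return $r_1$ shows that $\sigma(r_1)\le\sigma(r)+C(r-r_1)$ for a constant $C$. The same argument applies at the other endpoint, and convexity gives (b).

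Put $p_i=(1,\mu_i)^T$, and let $Z\subset\mathbb R^2$ be a compact set that misses the asset lines. The optimal portfolios for the targets $z\in Z$ lie in a compact set of vectors $x$ with $\sum_ix_ip_i\in Z$. Each such $x$ involves at least two return levels. Therefore, the matrix $S=\sum_i|x_i|p_ip_i^T$ has a uniformly bounded inverse.

For small $\zeta\in\mathbb R^2$, put $u_i=\operatorname{sign}(x_i)\,p_i^TS^{-1}\zeta$. The portfolios $x\pm x\circ u$ have the same signs as $x$ and meet the targets $z\pm\zeta$. By (4),

$$\nu^2(z+\zeta)+\nu^2(z-\zeta)-2\nu^2(z)\le C\|\zeta\|^2,$$

uniformly for $z\in Z$. Taking $z=(1,r)$ and $\zeta=(0,\tau)$ gives the same bound for $\sigma^2$. These functions are thus convex and locally semiconcave off the exceptional sets, so their gradients are locally Lipschitz there (Ref. 14, Section 3.3). Taking square roots completes the proof. $\square$

## 3. Construction and Its Analysis

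We first represent arcs by matrix inequalities in which only the constant term is irrational. We then convert such inequalities into interval data.

**3.1. Rational Pencils.** A *rational pencil* is an expression

$$\mathcal A(\xi)=A_0+\xi_1A_1+\dots+\xi_dA_d$$

with symmetric matrices, where $A_1,\dots,A_d$ are rational and $A_0$ is real. In this subsection, a *box* is a product of bounded open intervals.

**Definition 3.1.** A set is *admissible* if it is a coordinate projection of a bounded set $\{\xi:\mathcal A(\xi)\succ0\}$, where $\mathcal A$ is a rational pencil. A bounded function $\varphi$ on a box $D$ is *admissible* if $\{(z,s):z\in D,\ \varphi(z)<s<B\}$ is admissible for every real $B$.

Admissible sets are open and convex. Admissible functions are convex, and their strict sublevel sets are admissible.

**Lemma 3.1.**

(i) Squares of coordinates, and affine functions with rational linear part, are admissible on every box.

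(ii) Admissibility is preserved by sums, finite maxima, positive rational multiples, and substitution of an affine map with rational linear part that takes one box into another.

(iii) Let $\varphi$ be admissible on $D\times D'$, and let $S\subseteq D\times D'$ be an admissible set that projects onto $D$. Then $\inf\{\varphi(z,w):(z,w)\in S\}$ is admissible on $D$.

(iv) If $\varphi$ is admissible, and $\varphi_1$ is nondecreasing and admissible on an interval containing the range of $\varphi$, then $\varphi_1(\varphi)$ is admissible.

**Proof.** The inequality $z^2<s$ means $\begin{pmatrix}1&z\\z&s\end{pmatrix}\succ0$. The rest of (i)–(iii) follows by forming block-diagonal pencils and projecting. The added epigraph variables can be bounded because the functions are bounded. For (iv), minimize $\varphi_1(w)$ over $w>\varphi(z)$ and use (iii). $\square$

We use the solution of the truncated Hausdorff moment problem (Ref. 15, Chapter IV). Let $\alpha_1<\alpha_2$ be rational. Let $\mathcal M$ be the set of vectors $m=(\mathbb EX,\dots,\mathbb EX^{2N})$, where $X$ is a random variable with values in $[\alpha_1,\alpha_2]$. With $m_0=1$, this set is defined by

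$$[m_{i+j}]_{i,j=0}^{N}\succeq0,\qquad[(\alpha_1+\alpha_2)m_{i+j+1}-\alpha_1\alpha_2m_{i+j}-m_{i+j+2}]_{i,j=0}^{N-1}\succeq0.$$

The strict inequalities define an admissible set $\mathcal M^0$, which contains the moments of the uniform distribution.

Suppose that $y$ is interior to the range of $t\mapsto t^q$ on $[\alpha_1,\alpha_2]$. Mixing the uniform distribution with a point mass gives a point of $\mathcal M^0$ with $m_q=y$. Hence $\mathcal M^0$ is dense in the slice $\{m\in\mathcal M:m_q=y\}$. By Lemma 3.1(iii), minimizing an admissible function over these slices gives an admissible function of $y$.

**Lemma 3.2.**

(i) A finite sum $\sum_j\gamma_jy^{a_j}$ with rational $\gamma_j$ and rational $a_j\ge0$ that is convex on $[0,\delta_0]$ is admissible on $(0,\delta)$ for every $\delta<\delta_0$.

(ii) A real polynomial in any number of variables whose Hessian at $0$ is positive definite is admissible on some box around $0$.

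**Proof.** (i) Let $q$ be a common denominator of the exponents. Take $\alpha_1=0$ and a rational $\alpha_2>0$ with $\delta<\alpha_2^q<\delta_0$. By Jensen's inequality for $X^q$, the function equals

$$\min\Big\{\sum_j\gamma_jm_{qa_j}:\ m\in\mathcal M,\ m_q=y\Big\}.$$

(ii) First consider $\varphi(y)=\sum_{d=0}^N\gamma_dy^d$ in one variable. Choose a rational interval around $0$ on which $\varphi''\ge2\epsilon>0$. For rational $\eta>0$, put

$$\Theta(m)=\gamma_0+\sum_{d=1}^N\big[\gamma_dm_d+\eta m_d^2-\eta m_{2d}\big].$$

Up to a constant, $\gamma_dm_d+\eta m_d^2$ equals $\eta(m_d+\gamma_d/2\eta)^2$. So $\Theta$ is admissible even when the $\gamma_d$ are irrational. On $\mathcal M$,

$$\Theta(m)=\mathbb E\varphi(X)-\eta\sum_d\operatorname{Var}(X^d)\ge\varphi(m_1)+(\epsilon-C\eta)\operatorname{Var}(X),$$

where $C$ does not depend on $\eta$. If $C\eta\le\epsilon$, the minimum of $\Theta$ subject to $m_1=y$ is $\varphi(y)$, attained at a point mass.

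Now let $\varphi$ have several variables. Choose finitely many rational linear forms $\ell_k$ whose $d$th powers span the forms of degree $d$, for each $d\le\deg\varphi$. The quadratic part of $\varphi$ remains positive definite after subtracting a small positive multiple of $\sum_k\ell_k^2$. Every positive-definite form is a positive combination of squares of rational linear forms, because these combinations are convex and dense in the semidefinite cone.

After enlarging the list of forms, we therefore have $\varphi=\sum_k\varphi_k(\ell_k)$, with univariate polynomials satisfying $\varphi_k''(0)>0$. Lemma 3.1(ii) applies. $\square$

**Lemma 3.3.** Let $g$ be semialgebraic on an interval $(0,\delta_0)$. Suppose that $g(y)/y^p\to c$ as $y\downarrow0$, where $c>0$ and $p>1$. Then $g$ is admissible on $(0,\delta)$ for some $\delta>0$.

**Proof.** Near $0$, the function $g$ is given by a convergent algebraic Puiseux series (Ref. 16), and $p$ is rational. For rational $a\ge1$, the function $w^a$ is increasing and admissible by Lemma 3.2(i). By Lemma 3.1(iv), we may replace $g$ by a suitable $g^{1/a}$ and assume that $1<p<2$.

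Grouping the exponents modulo $1$ gives

$$g(y)=\sum_{j=0}^{q-1}y^{a_j}\rho_j(y),\qquad a_j=p+j/q,\qquad\rho_0(0)=c,$$

with convergent power series $\rho_j$. Each summand is a linear combination of conjugates of the Puiseux series, so each $\rho_j$ is algebraic.

We next use a standard reduction to a simple root (compare Ref. 17). Let $P(y,\rho)$ be the minimal polynomial of $\rho_j$, and let $o$ be the finite order at $0$ of $\partial_\rho P(y,\rho_j(y))$. Put $N_j=o+1$ and write

$$\rho_j(y)=\pi_j(y)+y^{N_j}v_j(y),$$

where $\pi_j$ is the Taylor polynomial of degree $N_j$. Then $v_j(0)=0$. By Taylor's formula, $P(y,\pi_j+y^{N_j}v)/y^{o+N_j}$ is a polynomial that vanishes at the origin and has a nonzero $v$-derivative there. After normalizing, we obtain a polynomial $E_j(y,v)$ with

$$E_j(y,v_j(y))=0,\qquad E_j(0,0)=0,\qquad\partial_vE_j(0,0)=1.$$

Choose a rational $c'$ with $|c-c'|<c'/2$. Introduce variables $v=(v_j)$ and $w=(w_j)$, and define the polynomial

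$$\Pi(y,v,w)=\sum_jw_j\big(\pi_j(y)+y^{N_j}v_j\big)-c'w_0.$$

At the origin, $\partial_{v_j}\Pi=0$ and $\partial_{w_0}\Pi=c-c'$. Put $\lambda_0=c'/2$, and choose rational $\lambda_j>|\pi_j(0)|$ for $j\ge1$. For a positive integer $\Lambda$, let

$$\Theta=c'y^p+\Pi+\sum_j\big(|E_j|+\lambda_j|w_j-y^{a_j}|\big)+\Lambda\sum_j\big(E_j^2+w_j^2-y^{2a_j}\big),$$

where $E_j=E_j(y,v_j)$.

The function $\Theta$ is the maximum, over signs $\epsilon_j,\epsilon_j'\in\{\pm1\}$, of the sum of

$$\Pi+\sum_j(\epsilon_jE_j+\epsilon'_j\lambda_jw_j)+\Lambda\Big(y^2+\sum_j(E_j^2+w_j^2)\Big)\tag{5}$$

and

$$c'y^p-\sum_j\epsilon_j'\lambda_jy^{a_j}-\Lambda y^2-\Lambda\sum_jy^{2a_j}.\tag{6}$$

The functions $y,E_j,w_j$ are local coordinates that vanish at the origin. So we can fix $\Lambda$ such that every polynomial (5) has a positive-definite Hessian there. In (6), the coefficient of $y^p$ is at least $c'/2$, and all other exponents exceed $p$. Hence (6) is convex near $0$. By Lemmas 3.1 and 3.2, $\Theta$ is admissible on $(0,\delta)\times D'$ for small $\delta$ and a small box $D'$ around $0$.

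Shrink $\delta$ and $D'$ so that the following hold on this domain:

- $|E_j(y,v_j)|\ge|v_j-v_j(y)|/2$;
- the partial derivatives of $\Pi+\Lambda\|w\|^2$ in $v_j$ and $w_j$ are bounded in absolute value by $1/2$ and $\lambda_j$, respectively;
- the point with $v_j=v_j(y)$ and $w_j=y^{a_j}$ lies in $D'$.

The absolute values in $\Theta$ then form an exact penalty. For fixed $y$, the function $\Theta$ is minimized at the point just named, where it equals $g(y)$. Lemma 3.1(iii) completes the proof. $\square$

**3.2. From Pencils to Intervals.** For $\theta\in\mathbb R$ and $T>0$, define

$$P_1(a,b)=a^2,\qquad P_2(a,b)=\frac{(a+\theta b)^2}{1-b^2/T}\quad(b^2<T).$$

Call a set $\mathcal C\subset\mathbb R^2$ *monotone* if it contains $0$, and if $\xi\in\mathcal C$ and $0\le\xi'\le\xi$ imply $\xi'\in\mathcal C$.

**Theorem 3.1.** Let $\mathcal C$ be admissible and monotone, and let

$$K=\{(a,b):\ b^2<T,\ (P_1(a,b),P_2(a,b))\in\mathcal C\}.\tag{7}$$

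Then $K$ is bounded, convex, and symmetric about $0$. There are weakly regular bounds $Q^L,Q^U$ on a set of assets divided into two groups, with the following property. For all real $t_0,t_1$, the minimum of $\sqrt{f(x)}$ over portfolios with group totals $t_0,t_1$ equals

$$\sup\{t_0a+t_1b:\ (a,b)\in K\},$$

and it is attained by a portfolio that is constant on each group.

**Proof.** *Step 1: Signed permutation matrices.* Let $\mathcal C$ be the projection onto $(\xi_1,\xi_2)$ of the bounded set $\{\xi:\mathcal A(\xi)\succ0\}$. Put $\chi_2=-1$ and $\chi_l=1$ for $l\ne2$. Make the invertible rational change of variables

$$\xi_1=\sum_l\zeta_l,\qquad\xi_2-\xi_1=\sum_l\chi_l\zeta_l,\qquad\xi_l=\zeta_l\quad(l\ge3),\tag{8}$$

and write $\mathcal A=A_0+\sum_l\zeta_lA'_l$.

Each of the elementary matrices $2e_ie_i^T$ and $2(e_ie_j^T+e_je_i^T)$, $i\ne j$, is a sum of two symmetric signed permutation matrices. Multiply the pencil by a suitable positive integer, and pad the resulting sums with pairs $I,-I$. We may then assume that

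$$A'_l=\sum_{i\in\mathbb Z_q}S_{li},$$

where the $S_{li}$ are symmetric signed permutation matrices and $q$ is independent of $l$.

Introduce variables $u_{li}$, put $\zeta_l=\sum_iu_{li}$, and define

$$\tilde{\mathcal A}(u)=\bigoplus_{j\in\mathbb Z_q}\Big(A_0/q+\sum_{l,i}u_{li}S_{l,i+j}\Big)=\tilde A_0+\sum_ku_k\tilde S_k,\qquad k=(l,i).$$

The blocks add up to $\mathcal A$, and they all equal $\mathcal A/q$ when $u_{li}=\zeta_l/q$. Thus, as $u$ ranges over the solutions of $\tilde{\mathcal A}(u)\succ0$, the point $(\xi_1,\xi_2)$ ranges over $\mathcal C$. A bounded set of vectors $u$ suffices for this. The $\tilde S_k$ are symmetric signed permutation matrices, say of order $m$.

*Step 2: The group.* Let $G$ be the direct product of the group of all $m\times m$ signed permutation matrices, the group $\{\pm1\}$, and one copy of $\mathbb Z_2$ for each index $k$. Write $\rho(\gamma)$ and $\chi(\gamma)$ for the first two components of $\gamma\in G$, and put $N=|G|$. The elements

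$$\gamma_k=(\tilde S_k,\chi_l,e_k),\qquad k=(l,i),$$

are distinct involutions. The operators $(R_k\varphi)(\gamma)=\varphi(\gamma\gamma_k)$ on $\mathbb R^G$ are therefore symmetric permutation matrices with disjoint supports. They commute with left translations.

The functions $1$, $\chi$, and the matrix entries $\rho_{ij}$ are mutually orthogonal. Indeed, entries in different rows are orthogonal by a change of sign of one row, and distinct entries in the same row have disjoint supports. Orthogonality to $1$ and $\chi$ follows by replacing $\rho$ with $-\rho$. Also, all the $\rho_{ij}$ have the same norm.

On $V_i=\operatorname{span}\{\rho_{i1},\dots,\rho_{im}\}$, the operator $R_k$ has matrix $\tilde S_k$. It fixes $1$ and multiplies $\chi$ by $\chi(\gamma_k)$.

Define a symmetric operator $Q^*$ on $\mathbb R^G$ as follows. It is $0$ on the constants, $N\theta^2T$ on $\chi$, and $N\tilde A_0$ on each $V_i$. On the orthogonal complement of these subspaces, it is $\omega I$, where $\omega$ is chosen below. Left translations act only on the first index of $\rho_{ij}$, so they commute with $Q^*$.

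*Step 3: The bounds.* The first group of assets is indexed by $G$, and the second by $\epsilon\in\{\pm1\}$. The group $G$ acts on the first by left translation, and on the second through $\chi$.

For parameters $u,M_{12},M_{22}$, let $Q$ have the diagonal blocks

$$Q^*+N\sum_ku_kR_k,\qquad\begin{pmatrix}T&2M_{22}-T\\2M_{22}-T&T\end{pmatrix},$$

and the off-diagonal entries

$$Q_{\gamma,\epsilon}=\begin{cases}2M_{12}+\theta T,&\chi(\gamma)=\epsilon,\\-\theta T,&\chi(\gamma)\ne\epsilon.\end{cases}$$

Restrict each parameter to $[-B,B]$. Choose $B$ large enough to accommodate the vectors $u$ from Step 1, and all $M_{12},M_{22}$ with $0\le M_{22}\le T$ and $M_{12}^2\le T\sup_{\mathcal C}\xi_1$. Then take $\omega>N\sum_kB$.

Let $Q^L,Q^U$ be the entrywise minimum and maximum of this family of matrices. Each entry depends on at most one parameter. The entries that depend on a given parameter form one orbit of $G$, up to transposition. Hence the bounds are $G$-invariant, and the invariant symmetric matrices between them are exactly the members of the family.

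Consider the two pairs of vectors

$$(1/N;\,0,0),\ \ (0;\,\tfrac12,\tfrac12)\qquad\text{and}\qquad(\chi/N;\,0,0),\ \ (0;\,\tfrac12,-\tfrac12).$$

Each pair spans an invariant subspace of $Q$. By (8), the Gram matrices of the two pairs with respect to $Q$ are

$$M=\begin{pmatrix}\xi_1&M_{12}\\M_{12}&M_{22}\end{pmatrix},\qquad M'=\begin{pmatrix}\xi_2-\xi_1+\theta^2T&M_{12}+\theta T\\M_{12}+\theta T&T-M_{22}\end{pmatrix}.$$

On each $V_i$, the matrix of $Q$ is $N\tilde{\mathcal A}(u)$. On the remaining subspace, $Q$ is positive definite by the choice of $\omega$. Therefore, $Q\succ0$ if and only if $M$, $M'$, and $\tilde{\mathcal A}(u)$ are all positive definite.

*Step 4: The optimal value.* For $M_{22}<T$, put

$$\Phi(M)=\max_{\tau\in\mathbb R}\big[(1,\tau)M(1,\tau)^T-T(\tau-\theta)^2\big].$$

This function is continuous and nondecreasing in the semidefinite order. It satisfies $\Phi(cc^T)=P_2(c)\ge0$ for $c=(a,b)^T$. Evaluating the quadratic form $M'$ at $(1,-\tau)$ shows that $M'\succ0$ if and only if $M_{22}<T$ and $\xi_2>\Phi(M)$.

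Since $\mathcal C$ is open and monotone, the matrices $M$ that come from positive-definite members of the family form the set

$$\mathcal Q=\{M\succ0:\ M_{22}<T,\ (M_{11},\Phi(M))\in\mathcal C\}.$$

This set is convex, being a linear image of a convex set. It contains small positive multiples of $I$, so the bounds are weakly regular. Consequently, the positive-definite members of the family are dense among its semidefinite members.

By monotonicity, $cc^T\preceq M\in\mathcal Q$ implies $c\in K$. Conversely, $c\in K$ implies $cc^T+\epsilon I\in\mathcal Q$ for small $\epsilon>0$. Thus,

$$K=\{c:\ cc^T\preceq M\text{ for some }M\in\mathcal Q\},$$

which is bounded, convex, and symmetric.

The function $f$ is convex and $G$-invariant. Averaging over $G$ shows that, for given group totals $t=(t_0,t_1)^T$, it is minimized by the portfolio that is constant on each group. Averaging again shows that this portfolio has an invariant worst-case matrix. Its worst-case standard deviation is therefore

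$$\sup_{M\in\mathcal Q}\sqrt{t^TMt}=\sup_{M\in\mathcal Q}\ \max_{cc^T\preceq M}t^Tc=\sup_{c\in K}t^Tc.\qquad\square$$

The bounds just constructed fix many entries of $Q$. The next lemma restores regularity, and the one after it combines several models into one.

**Lemma 3.4.** The worst-case variance of a weakly regular model is the pointwise minimum of the worst-case variances of finitely many regular models on the same assets.

**Proof.** For each symmetric matrix of signs, widen the intervals as follows. Where the sign is positive, decrease $Q^L_{ij}$ by $1$. Where it is negative, increase $Q^U_{ij}$ by $1$. Each resulting model is regular, and its worst-case variance is at least $f$.

Given $x$, take a minimizer $W$ in (3) and a sign matrix that agrees with its nonzero entries. The corresponding widening leaves $\beta(W)$ unchanged. By (3), it leaves $f(x)$ unchanged. $\square$

**Lemma 3.5.** Given finitely many regular models with worst-case variances $f_j$, there is a regular model on the disjoint union of their assets with

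$$\sqrt{f(x)}=\sum_j\sqrt{f_j(x^j)},$$

where $x^j$ is the part of $x$ in model $j$.

**Proof.** Keep the given bounds on the diagonal blocks. Allow every other entry to lie in $[-B,B]$, where $B$ exceeds all the diagonal upper bounds. Block-diagonal matrices show that this model is regular. The triangle inequality gives $\sqrt{f(x)}\le\sum_j\sqrt{f_j(x^j)}$.

For the converse, take a worst-case matrix $Q^j$ for $x^j$. Put $c^j=Q^jx^j/\sqrt{f_j(x^j)}$, with $c^j=0$ if $x^j=0$, and stack these vectors into $c$. The matrix

$$cc^T+\bigoplus_j\big(Q^j-c^j(c^j)^T\big)$$

is positive semidefinite, satisfies the bounds, and gives equality. $\square$

## 4. Application: Robust Efficient Frontiers

We first match a given curve on one side of a given point, without falling below it elsewhere. We identify $c=(a,b)$ with the affine function $c(s)=(1-s)a+sb$.

**Lemma 4.1.** Let $\sigma:[0,1]\to(0,\infty)$ satisfy (a)–(c) with $\mathcal R=\{0,1\}$. Let $s_0\in[0,1]$ and $\varsigma\in\{\pm1\}$. Suppose that, for all small $\delta>0$, the segment joining $s_0$ to $s_0+\varsigma\delta$ lies in $[0,1]$ and $\sigma$ is not affine on it. Let $B$ exceed the Lipschitz constant of $\sigma$. Then there is a set $K$ as in Theorem 3.1, possibly with its coordinates interchanged, such that:

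(i) if $c\le\sigma$ on $[0,1]$ and the slope of $c$ is at most $B$ in absolute value, then $c+t\in\operatorname{cl}K$ for some constant $t\ge0$;

(ii) $\sup_{c\in K}c(s)=\sigma(s)$ on one of these segments.

Applied to the supporting lines of $\sigma$, (i) gives $\sup_{c\in K}c(s)\ge\sigma(s)$ on all of $[0,1]$.

**Proof.** *Step 1: Supporting lines.* We use coordinates $(h,k)$ defined by $c(s)=h+k\varsigma(s-s_0)$. Let $c_0=(\sigma_0,k_0)$ be the tangent to $\sigma$ at $s_0$ on the side $\varsigma$. Let $a_0,b_0$ be its values at $0$ and $1$; they are not both zero. After reflecting $[0,1]$ if necessary, either $s_0=0$, or $0<s_0<1$ and $a_0\ne0$.

The supporting lines of $\sigma$ are $c_\tau=(\sigma_0-\psi(\tau),\,k_0+\tau)$, where

$$\psi(\tau)=\max_{0\le s\le1}\big[c_0(s)+\tau\varsigma(s-s_0)-\sigma(s)\big].$$

The function $\psi$ is convex, semialgebraic, and nonnegative. It vanishes at $0$ and is positive for $\tau>0$. Since $\sigma$ is not affine on the side $\varsigma$, the maximizers tend to $s_0$ as $\tau\downarrow0$. Hence $\psi(\tau)=o(\tau)$ as $\tau\downarrow0$.

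Put

$$J=[-2B,2B],\qquad\bar\psi=\min\{\psi,\sigma_0/2\},\qquad\bar c_\tau=(\sigma_0-\bar\psi(\tau),\,k_0+\tau).$$

For $\tau\in J$, the point $\bar c_\tau$ lies in the rectangle $\Omega=[\sigma_0/2,\sigma_0]\times(k_0+J)$. To prove (i), it suffices to show that these points belong to $\operatorname{cl}K$.

*Step 2: Choice of $\theta$ and $T$.* We choose $\theta$ and $T$, with $T>b^2$ on $\Omega$, and two affine functions $F$ and $y$ of $(P_1,P_2)$ with rational linear parts. Regarded as functions of $(h,k)$, they will satisfy

$$\partial_hF(c_0)>0,\qquad y(c_0)=0,\qquad\partial_ky(c_0)>0.$$

With $F_0=F(c_0)>0$, they will also satisfy

$$C^{-1}\bar\psi(\tau)\le F_0-F(\bar c_\tau)\le C\bar\psi(\tau),\qquad\tau\in J,\tag{9}$$

$$y(\bar c_\tau)\le C'\bar\psi(\tau),\qquad\tau\in J\setminus(0,\delta_1).\tag{10}$$

Here $\delta_1>0$ is arbitrary, and $C'$ depends on $\delta_1$.

*Case $s_0=0$.* Here $a=h$ and $b=h+k$. Take $F=P_1=h^2$, so that (9) holds. Choose $\theta>0$ so small that $a+\theta b>0$ on $\Omega$. Then choose $T$ so large that $\partial_kP_2>0$ on $\Omega$, and put $y=P_2-P_2(c_0)$.

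For $\tau\le0$, we have $y(\sigma_0,k_0+\tau)\le0$. Since $y$ is Lipschitz in $h$, this gives (10) for such $\tau$. For $\tau\ge\delta_1$, inequality (10) holds because $\bar\psi$ is bounded away from zero.

*Case $0<s_0<1$.* By (c), $\sigma(s)-c_0(s)=O((s-s_0)^2)$. In the definition of $\psi$, take $\varsigma(s-s_0)$ to be a small positive multiple of $\tau$. This gives $\bar\psi(\tau)\ge\epsilon\tau^2$ on $J$, for some $\epsilon>0$.

Take $F=P_2+\eta P_1$. At the parameter values $\theta_0=s_0/(1-s_0)$ and $\eta=1/T=0$, we have $F=h^2/(1-s_0)^2$. At these values,

$$\partial_kF(c_0)=0,\qquad\partial_\theta\partial_kF(c_0)=2\varsigma\sigma_0\ne0.$$

By the implicit function theorem, for small rational $\eta>0$ and large $T$, there is a $\theta$ near $\theta_0$ with $\partial_kF(c_0)=0$. By continuity in the parameters, we may also require that, on $\Omega$,

$$\partial_hF\ge\sigma_0/2,\qquad|\partial_k^2F|\le\epsilon\sigma_0/2.$$

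Then

$$|F(\sigma_0,k_0+\tau)-F_0|\le\epsilon\sigma_0\tau^2/4\le\sigma_0\bar\psi(\tau)/4.$$

Integrating in $h$ yields (9).

Since $\partial_kP_1(c_0)=-2\varsigma s_0a_0\ne0$, we can take $y=\pm(P_1-P_1(c_0))$ with $\partial_ky(c_0)>0$. For small $\tau\le0$, inequality (10) follows as in the first case. Away from $\tau=0$, the function $\bar\psi$ is bounded away from zero.

*Step 3: Choice of $\mathcal C$.* For small $\tau>0$, we have $\bar c_\tau=c_\tau$. The function $y(c_\tau)$ is semialgebraic and asymptotic to $\partial_ky(c_0)\tau$, so it is increasing near $0$. Define $g$ by

$$g(y(c_\tau))=F_0-F(c_\tau).$$

By (9), $g$ is positive and $g(y)=o(y)$. Being semialgebraic, it satisfies the hypothesis of Lemma 3.3. Fix a small $\delta_1$ such that $g$ is admissible on $(0,y_1)$, where $y_1=y(c_{\delta_1})$.

For rational $\lambda>0$ and real $y$, let

$$\tilde g(y)=\inf_{0<y'<y_1}\big[g(y')+\lambda\max\{y-y',0\}\big].$$

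This function is admissible on every bounded open interval. It is nondecreasing and $\lambda$-Lipschitz, and

$$\tilde g(y)\le\lambda\max\{y,0\},\qquad\tilde g\le g\ \text{ on }(0,y_1).$$

Since $g$ is convex and its slopes tend to $0$ at the origin, $\tilde g=g$ on a right neighborhood of $0$.

Put $\Gamma=F+\tilde g(y)$. Choose $\lambda$ so small that $\lambda CC'\le1$ and the following hold:

- as a function of $(P_1,P_2)$, $\Gamma$ is nondecreasing in both arguments (in the second case, $\lambda\le\eta$ suffices);
- $\Gamma<F_0$ at $(P_1,P_2)=(0,0)$;
- as a function of $(h,k)$, $\Gamma$ is strictly increasing in $h$ near $c_0$.

Let $B'$ exceed the values of $P_1$ and $P_2$ on $\Omega$. Then

$$\mathcal C=\{(P_1,P_2)\in(-1,B')^2:\ \Gamma<F_0\}$$

is admissible and monotone. Define $K$ by (7).

*Step 4: Verification.* We have $\Gamma(\bar c_\tau)\le F_0$ for all $\tau\in J$. For $\tau\in(0,\delta_1)$, this follows from $\tilde g\le g$. For the other values, it follows from (9), (10), and $\lambda CC'\le1$.

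For $0\le t<1$, we have $P_i(tc)\le t^2P_i(c)$. Since $\Gamma$ is convex and nondecreasing in $(P_1,P_2)$, and is less than $F_0$ at the origin, it follows that $t\bar c_\tau\in K$. This proves (i).

For small $\tau>0$, we have $\Gamma(c_\tau)=F_0$. Because $\Gamma$ increases strictly in $h$, every $c\in K$ near such a $c_\tau$ lies below the supporting line of the same slope. Hence $c\le\sigma$.

Now let $s\ne s_0$ be close to $s_0$ on the side $\varsigma$. The tangent to $\sigma$ at $s$ is $c_\tau$ for a small $\tau>0$. It is therefore a local maximizer of $c\mapsto c(s)$ on $\operatorname{cl}K$, and by convexity a global one. This proves (ii) for $s\ne s_0$. Continuity gives it at $s_0$. $\square$

We can now prove the characterization.

**Theorem 4.1.** Let $\mathcal R\subset\mathbb R$ be finite with at least two elements, and let $\mathcal I$ be its convex hull. A function $\sigma:\mathcal I\to(0,\infty)$ is the frontier (1) of some regular model with return levels $\mathcal R$ if and only if it satisfies (a)–(c).

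**Proof.** Necessity is Lemma 2.1. For sufficiency, we construct finitely many regular models whose return levels lie in $\mathcal R$ and whose frontiers are nowhere below $\sigma$.

For each $r\in\mathcal R$, take a single asset with return $r$ and variance in $[\sigma(r)^2/2,\sigma(r)^2]$. Its frontier is the point $(r,\sigma(r))$.

Next, consider two consecutive return levels, and rescale the interval between them to $[0,1]$. Let $X$ consist of $0$, $1$, and the points near which $\sigma$ is not affine. This set is compact. At every point of $X\cap(0,1)$, the function $\sigma$ is differentiable, so it fails to be affine on at least one side.

For each $s_0\in X$ and each such side, including the inward side at an endpoint when applicable, use Lemma 4.1 and Theorem 3.1. Give the two groups of assets the two return levels. This yields a weakly regular model whose frontier is at least $\sigma$ on the interval and equals $\sigma$ on a segment starting at $s_0$. On an affine side of $s_0$, there are no other points of $X$ near $s_0$.

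By compactness, finitely many of these models, together with the single assets, attain $\sigma$ at every point of $X$. Do this for every pair of consecutive levels. Replace each weakly regular model by the regular models of Lemma 3.4, and combine all the models by Lemma 3.5. The result is regular and has return levels exactly $\mathcal R$. Let $\hat\sigma$ be its frontier.

Suppose that a feasible portfolio invests $t_j$ in model $j$, at expected return $r_j$. Its worst-case standard deviation is at least

$$\sum_jt_j\sigma(r_j)\ge\sigma\Big(\sum_jt_jr_j\Big).$$

Thus $\hat\sigma\ge\sigma$, with equality on each set $X$. On every gap of $X$, the function $\sigma$ is affine and $\hat\sigma$ is convex. Equality therefore holds there too. $\square$

A semialgebraic function of one variable is twice continuously differentiable outside a finite set. Placing that set and the endpoints in $\mathcal R$ gives the following.

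**Corollary 4.1.** A positive function on a nondegenerate compact interval is the frontier of some regular model if and only if it is semialgebraic, convex, and Lipschitz.

For example, on $[0,1]$, both $1+r^{3/2}$ and $1+|r-1/2|^{5/2}$ are frontiers of models with return levels $0$ and $1$. The function $1+|r-1/2|^{3/2}$ is also a frontier, but every regular model that produces it contains an asset with expected return exactly $1/2$. The functions $2-\sqrt r$ and $\exp(r)$ are not frontiers.

The same construction settles the case of short sales, where the classical function $\nu$ is a Euclidean norm.

**Theorem 4.2.** Let $\mathcal R\subset\mathbb R$ be finite with at least two elements. A function $\nu$ on $\mathbb R^2$ arises through (2) from some regular model with return levels $\mathcal R$ if and only if it is a semialgebraic norm whose gradient exists and is locally Lipschitz off the asset lines.

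**Proof.** Necessity is again Lemma 2.1. For sufficiency, note that the asset lines divide the plane into sectors. Up to sign, each sector is spanned by vectors $p=(1,r)$ and $p'=\pm(1,r')$, with distinct $r,r'\in\mathcal R$. The function

$$\sigma(s)=\nu((1-s)p+sp')$$

satisfies (a)–(c) on $[0,1]$, with levels $0$ and $1$.

Let $K_0$ be the unit ball of the dual norm, with a linear functional represented by its values $(a,b)$ at $p$ and $p'$. Every $c\in K_0$ is an affine minorant of $\sigma$. In Lemma 4.1, take $B$ large enough to bound all their slopes.

Apply part (i) of that lemma to $c$ and $-c$, and use $K=-K$. We obtain $c+t\in\operatorname{cl}K$ and $c-t'\in\operatorname{cl}K$ for some $t,t'\ge0$. By convexity, $K_0\subseteq\operatorname{cl}K$. In the model of Theorem 3.1, a portfolio with arbitrary real group totals $t_0,t_1$ therefore has worst-case standard deviation at least $\nu(t_0p+t_1p')$.

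Assign the returns $r$ and $r'$ to the two groups. If $p'=-(1,r')$, also negate the intervals of the entries between the groups. This amounts to reversing the signs of the holdings in the second group.

In every sector, select finitely many such models as in the proof of Theorem 4.1. For each $r\in\mathcal R$, include a single asset with maximal variance $\nu(1,r)^2$. Then apply Lemmas 3.4 and 3.5.

The norm $\hat\nu$ of the combined model satisfies $\hat\nu\ge\nu$ by the triangle inequality. On each segment $[p,p']$, equality holds on $X$ by construction, and on the gaps of $X$ by convexity. Homogeneity and symmetry give $\hat\nu=\nu$ everywhere. $\square$

## 5. Comments and Conclusions

Entrywise bounds are among the simplest descriptions of covariance uncertainty. Once they are combined with the semidefiniteness constraint, they produce every positive, convex, Lipschitz, semialgebraic curve as a frontier. In particular, the arcs of a robust frontier can have arbitrarily high algebraic degree. No method that traces finitely many conic arcs, as the critical line method does, can be exact for this model in general. This contrasts with the case $Q^U\succeq0$ treated in Ref. 6.

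At the same time, regular interval models are smoother than their definition suggests. The worst-case covariance matrix need not be unique, but the risk contributions are. Robust risk contributions can therefore be reported without choosing among worst-case matrices. Inequality (4) bounds the second-order effect of proportional rebalancing by a constant read off from the bounds and one interior matrix.

Our construction uses very many assets, since their number exceeds the order of a signed permutation group, and it uses highly structured bounds. The theorems describe the class of regular models as a whole. They do not determine which frontiers occur for a fixed number of assets, or how few assets suffice for a given curve.
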